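# An Observer Design for Visual Simultaneous Localisation and Mapping without Depth or Velocity Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear observers for Visual Simultaneous Localisation and Mapping (VSLAM) obtain their convergence guarantees by combining a camera with velocity, inertial or depth sensors. This paper presents a constant gain observer whose only inputs are the bearings of static landmarks. The landmarks must remain visible, twelve of them must satisfy an explicit generic condition, the speed must be bounded, and the ranges must be bounded above and away from zero. If every landmark shows persistent parallax, the pose and map estimates converge exponentially from every initial state, up to a constant similarity transformation. Sufficiently small bearing errors cause proportionally small estimation errors, without drift. The parallax condition is also necessary for uniform robust convergence, even for an estimator that is given the true pose. The computational cost is linear in the number of landmarks, with a large fixed overhead.

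## 1 Introduction

VSLAM is the problem of estimating the pose of a camera together with the positions of the landmarks that it observes. Two generic stored images determine a scene up to a similarity (Longuet-Higgins, 1981), so a motion sensor is not required in principle. Recursive estimation from a camera alone is less well understood. The filter of Chiuso et al. (2002), for example, is stable in the sense that its error remains bounded.

Stronger guarantees have come from the non-linear observer community. Van Goor et al. (2020) use bearings, inverse depths, optical flow and the rigid-body velocity. They prove almost global asymptotic and local exponential convergence, up to a possibly time-varying element of $\mathbf{SE}(3)$. Van Goor et al. (2021) remove the depth measurements and obtain almost semi-global stability under persistent excitation. Lourenço et al. (2018) give a globally exponentially stable bearing-only filter, and Yi et al. (2021) obtain almost global convergence without persistent excitation. All of these designs are driven by measured velocities. The recent observers of Boughellaba et al. (2026), Abi et al. (2026) and Bouazza et al. (2026) use a gyroscope and an accelerometer instead.

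In this paper, we keep only the bearings among the measurements of van Goor et al. (2020). We assume that the landmarks remain visible, that twelve of them are generic (Definition 3.1), and that the speed and ranges satisfy uniform bounds. Under persistent parallax, Theorem 5.1 gives global exponential convergence up to a constant similarity, together with a bound for small bearing errors that is uniform in time. The attitude may vary arbitrarily, and planar and straight-line motions are allowed. Proposition 5.2 shows that knowledge of the motion would not weaken the excitation needed for uniform robust convergence. The observer uses no stored images, delays or derivatives of the measurements. To our knowledge, it is the first VSLAM observer proved to converge globally and exponentially from bearings alone.

Several ingredients are classical. Single-image constraints that are linear in projective shape descriptors, and their accumulation over many frames, are due to Weinshall et al. (1996) and Carlsson and Weinshall (1998). Shashua and Navab (1996) describe structure relative to a reference image. Our Euclidean step uses the absolute quadric of Triggs (1997), the filtering of regressors follows Kreisselmeier (1977), and the landmark update is the direction-based observer of Le Bras et al. (2015). The main new ingredient is Proposition 4.2. It shows that, for twelve generic landmarks, one linear system recovers the projective structure along every continuous path that gives each of them parallax.

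## 2 Notation

A pose is written $P=(R,x)\in\mathbf{SE}(3)$. For a unit vector $y\in\mathbb R^3$, let $\Pi_y=I_3-yy^\top$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\mathbb R_+$ the positive reals. The space of symmetric $m\times m$ matrices is $\mathrm{Sym}(m)$, and $\operatorname{dev}A$ is the trace-free part of $A$. The entrywise product of vectors is $a\circ a'$, the diagonal matrix with diagonal $a$ is $D_a$, and $\mathbf 1$ is the vector of ones.

Quadratic forms are identified with symmetric operators. We write $\operatorname{mev}(A)$ for a unit eigenvector belonging to the least eigenvalue of $A$, selected by any Borel measurable rule. Suppose that $A\succeq0$ has kernel spanned by a unit vector $a$, and that its second eigenvalue is at least $\gamma>0$. Then every symmetric $\hat A$ satisfies

$$\min_\pm|\operatorname{mev}(\hat A)\mp a|\le 3\|\hat A-A\|/\gamma. \tag{1}$$

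Indeed, $|\lambda_{\min}(\hat A)|\le\|\hat A-A\|$, so $|A\operatorname{mev}(\hat A)|\le2\|\hat A-A\|$. The component of $\operatorname{mev}(\hat A)$ orthogonal to $a$ therefore has norm at most $2\|\hat A-A\|/\gamma$.

## 3 Problem formulation

A calibrated camera with pose $(R(t),x(t))$ observes $n\ge12$ static, labelled landmarks $p_i\in\mathbb R^3$ at all times $t\ge0$. The measurements are the bearings

$$y_i=R^\top u_i,\qquad u_i=\frac{p_i-x}{r_i},\qquad r_i=|p_i-x|.$$

The inverse depths $z_i=1/r_i$ and the camera velocity are unknown.

The first twelve landmarks form the *core*. Let $S$ and $S_2$ be the spaces of polynomials on $\mathbb R^3$ of degree at most one and two, and let $S_x\subset S$ consist of those that vanish at $x$. A polynomial $f$ also stands for its vector of values $(f(p_1),\dots,f(p_{12}))$. Orthogonal complements of these spaces are taken in $\mathbb R^{12}$.

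**Definition 3.1.** The core is *regular* if

- (i) no four of its landmarks are coplanar;
- (ii) no non-zero polynomial in $S_2$ vanishes at all twelve landmarks;
- (iii) a basis $\alpha,\beta$ of the two-dimensional space $S_2^\perp$ satisfies $\alpha\circ S+\beta\circ S=S^\perp$.

By (ii), a polynomial in $S_2$ is determined by its values on the core. In (iii), the left side is always contained in the eight-dimensional space $S^\perp$, so the condition asks that eight vectors be independent.

**Lemma 3.2.** The cores that are not regular lie in a proper algebraic subset of $\mathbb R^{36}$.

*Proof.* Work over $\mathbb C$, with the bilinear pairing $\sum_ja_ja'_j$. Conditions (i) and (ii) are Zariski open, and (i) is clearly attainable. Where (ii) holds, $\alpha$ and $\beta$ can locally be chosen as rational functions of the core, so (iii) is open too. Since real points are Zariski dense, one complex example satisfying (ii) and (iii) suffices.

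Take the points $(\xi,\xi^3,\xi^9)$ with $\xi^{13}=1$ and $\xi\ne1$. The ten monomials of $S_2$ become distinct powers of $\xi$, and the missing exponents modulo 13 are $7,8,11$. A polynomial in $\xi$ of degree at most 12 that vanishes at all twelve points is a multiple of $1+\xi+\dots+\xi^{12}$. This proves (ii).

Summation over all thirteen roots of unity shows that $\alpha=\xi^5-\xi^2$ and $\beta=\xi^6-\xi^2$ lie in $S_2^\perp$. Suppose that $\alpha\circ w=\beta\circ w'$, where $w=\sum w_a\xi^a$ and $w'=\sum w'_a\xi^a$ with $a\in\{0,1,3,9\}$. Then

$$(\xi^3-1)w=(\xi^4-1)w'\pmod{\xi^{13}-1}.$$

The exponents $6,12,5,7$ give $w_3=w_9=w'_1=w'_3=0$. The exponents $1,9,3,4$ then give $w_1=w'_9=w_0=w'_0=0$. This proves (iii). ∎

The bearings do not change when a constant orientation-preserving similarity is applied to the camera and the landmarks. We fix this gauge by *normalising* the configuration, that is, by applying the unique such similarity that gives

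$$p_1=0,\quad p_2\in\mathbb R_+e_1,\quad p_3\in\mathbb Re_1+\mathbb R_+e_2,\quad |p_2|^2+|p_3|^2+|p_4|^2=1. \tag{2}$$

**Assumption 3.3.** The configuration is normalised and its core is regular. There is $b>0$ such that $x$ is $b$-Lipschitz and $b^{-1}\le r_i(t)\le b$ for all $i$ and $t$. The attitude $R$ is any measurable function of time.

The motion has *persistent parallax* if there are $T,\mu>0$ such that

$$\int_t^{t+T}\Pi_{u_i(s)}\,ds\succeq\mu I_3\qquad\text{for all }t\ge0\text{ and }i=1,\dots,n. \tag{3}$$

The same condition is used when inertial measurements are available; see, for example, Abi et al. (2026).

## 4 Invariants of the VSLAM problem

Without a velocity measurement, the observer needs constraints from which the pose has been eliminated. Throughout this section the core is regular, and camera positions are distinct from the core landmarks.

Let $Y\in\mathbb R^{12\times3}$ have rows $y_1^\top,\dots,y_{12}^\top$, and write $z=(z_1,\dots,z_{12})$. For a set $I$ of four core indices, define $c_I(y)\in\mathbb R^{12}$ by

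$$c_I(y)^\top\zeta=\det\big(y_i^\top,\ \zeta_i\big)_{i\in I}\qquad\text{for all }\zeta\in\mathbb R^{12}.$$

This vector is supported on $I$ and satisfies $c_I^\top Y=0$.

Let $K$ be a set of eight core indices. For $Z\in\mathrm{Sym}(12)$ and $w,g\in\mathbb R^{12}$, define two vectors in $\mathbb R^{70}$, indexed by the four-element subsets $I\subset K$:

$$\theta_K(y,Z)_I=\operatorname{sgn}(I,K\setminus I)\;c_I^\top Zc_{K\setminus I},\qquad \varphi_K(w,g)_I=\prod_{i\in I}w_i\prod_{j\in K\setminus I}g_j .$$

The sign is that of the permutation of $K$ that lists $I$ and then $K\setminus I$, each in increasing order. Using the Haar probability measure, set

$$G_K(y)=\int_{\mathbf{SO}(3)}\varphi_K(YOe_1,YOe_2)\,\varphi_K(YOe_1,YOe_2)^\top\,dO\ \succeq\ 0 .$$

Both $\theta_K$ and $G_K$ are polynomial in $y$ and invariant under a common rotation of the bearings. They are therefore independent of the attitude.

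The matrix $Z$ is a linear substitute for $zz^\top$ at the current position $x_0$. Write $S_0=S_{x_0}$. Call a pair $w,g\in S_x$ *admissible at $x$* if their gradients are orthonormal and the line $\{w=g=0\}$ does not contain $x_0$. For such a pair, put

$$V=wS_0+gS_0\subset S_2 .$$

Every polynomial in $V$ vanishes at $x_0$ and on that line.

**Lemma 4.1.** Let $y$ and $z$ be the bearings and inverse depths at $x_0$, let $y'$ be the bearings at $x$, and write $Z=D_zXD_z$. Then $G_K(y')\theta_K(y,Z)=0$ for all $K$ if and only if every pair admissible at $x$ satisfies

$$(m\circ w)^\top X(m'\circ g)=(m\circ g)^\top X(m'\circ w)\qquad\text{for all }m,m'\in V^\perp. \tag{4}$$

*Proof.* The first condition says that $\varphi_K(Y'Oe_1,Y'Oe_2)^\top\theta_K(y,Z)=0$ for all $K$ and $O$. Remove the non-zero factor $\prod_{j\in K}z_jz'_j$. This replaces $Z$ by $X$, and $Y$ by the matrix $Y_0=D_z^{-1}Y$, whose columns form a basis of $S_0$. It also replaces $(Y'Oe_1,Y'Oe_2)$ by an arbitrary pair $w,g\in S_x$ with orthonormal gradients.

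For $X=\zeta\zeta^\top$, Laplace expansion identifies the resulting numbers with the maximal minors of

$$(D_wY_0,\ D_w\zeta,\ D_gY_0,\ D_g\zeta).$$

By linearity, for general $X$ they are, up to sign, the coordinates of $\Omega\wedge\omega$. Here $\Omega$ is the exterior product of the six columns of $(D_wY_0,D_gY_0)$, and $\omega$ is the bivector with matrix $D_wXD_g-D_gXD_w$.

The spaces $wS$ and $gS$ intersect in $\mathbb R\,wg$. Hence $\Omega=0$ if $w(x_0)=g(x_0)=0$, and otherwise the six columns form a basis of $V$. In the latter case, $\Omega\wedge\omega=0$ exactly when $\omega$ vanishes on $V^\perp\times V^\perp$, which is (4). ∎

Define the subspace

$$N(y)=\{D_d+YA^\top+AY^\top: d\in\mathbb R^{12},\ A\in\mathbb R^{12\times3}\}\subset\mathrm{Sym}(12).$$

**Proposition 4.2.** Let $\Gamma$ be the image of a continuous camera path, and suppose that it is not contained in any line through a core landmark. Let $y$ and $z$ be the bearings and inverse depths at $x_0$. Then $G_K(y')\theta_K(y,Z)=0$ for all $K$ and all bearings $y'$ taken from $\Gamma$ if and only if

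$$Z\in\mathbb R\,zz^\top+N(y).$$

*Proof.* By Lemma 4.1, we must show that the solutions $X$ of (4), taken over all $x\in\Gamma$, are spanned by the diagonal matrices, the matrices $f\zeta^\top+\zeta f^\top$ with $f\in S_0$, and $\mathbf 1\mathbf 1^\top$.

These matrices are solutions. This is immediate for the first type, and it holds for the second because $wf,gf\in V$. For the third, $V$ has codimension one in the seven-dimensional space $wS+gS$, so $w$ and $g$ are dependent modulo $V$.

Conversely, let $X$ be a solution.

*Step 1. For each $m\in S_2^\perp$ and $x\in\Gamma\setminus\{x_0\}$, there is $\psi\in\mathbb R^{12}$ such that*

$$X(m\circ w)-\psi\circ w\in S \tag{5}$$

*for all $w\in S_x$.*

Place the origin at $x$ for this step. There are vectors $\chi_j\in\mathbb R^3$ such that the $j$th entry of $X(m\circ w)$ is $a^\top\chi_j$ when $w(p)=a^\top p$. Take an admissible pair with gradients $a,a'$, and put $v=a\times a'$. Since $m\in V^\perp$, equation (4) gives

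$$\big(v^\top(\chi_j\times p_j)\big)_j=g\circ X(m\circ w)-w\circ X(m\circ g)\in V .$$

This applies to every unit vector $v$ that is not parallel to $x_0$, and these vectors span $\mathbb R^3$. There is therefore a polynomial vector field $f$ of degree at most two with $f(p_j)=\chi_j\times p_j$. By (ii), the polynomial $v^\top f$ belongs to $V$ and so vanishes on the line $\mathbb Rv$. By density, $p^\top f(p)=0$ identically.

The homogeneous part $f_l$ of degree $l$ also satisfies $p^\top f_l=0$. Taking the gradient gives $(l+1)f_l=(\operatorname{curl}f_l)\times p$. Hence $f(p)=\bar f(p)\times p$ for an affine vector field $\bar f$. Since $p_j\neq0$, it follows that $\chi_j=\bar f(p_j)+\psi_jp_j$ for some scalars $\psi_j$. This proves (5).

*Step 2. For each $m\in S_2^\perp$, one vector $\psi_m$ satisfies (5) for all $w\in S$.*

We first find distinct points $x',x''\in\Gamma\setminus\{x_0\}$ whose joining line misses the core. If $\Gamma$ lies in a line, any two points will do. Otherwise, some $x'\in\Gamma$ is joined to the points of $\Gamma$ by infinitely many lines. Indeed, if a point $x_1\in\Gamma$ lacks this property, then $\Gamma$ lies in finitely many lines through $x_1$. Being path connected, it contains segments of two of them, and any point of either segment other than $x_1$ has the property. Now choose $x''\in\Gamma$ so that the line $x'x''$ misses the core. This is an open condition and $\Gamma$ has no isolated points, so both points can be moved off $x_0$.

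Let $\psi',\psi''$ be given by Step 1 at these points, and let $w_1,w_2$ be a basis of $S_{x'}\cap S_{x''}$. Then $(\psi'-\psi'')\circ w_l=h_l$ with $h_l\in S$. The polynomial $h_1w_2-h_2w_1$ vanishes on the core, and hence identically. Thus $h_l=\kappa w_l$ for one constant $\kappa$. As $w_1$ and $w_2$ have no common zero on the core, $\psi'-\psi''=\kappa\mathbf 1$. Therefore $\psi'$ satisfies (5) on $S_{x'}+S_{x''}=S$.

*Step 3. Modulo the known solutions, $X=\mathbf 1\zeta^\top+\zeta\mathbf 1^\top$ for some $\zeta\in\mathbb R^{12}$.*

For $w,w'\in S$, both $\alpha\circ w$ and $\beta\circ w'$ lie in $S^\perp$. Evaluating $(\beta\circ w')^\top X(\alpha\circ w)$ in two ways with (5) shows that $\psi_\alpha\circ\beta-\psi_\beta\circ\alpha$ is orthogonal to $ww'$. This vector therefore lies in $S_2^\perp$ and equals $\kappa_1\beta-\kappa_2\alpha$ for some constants. That is,

$$(\psi_\alpha-\kappa_1\mathbf 1)\circ\beta=(\psi_\beta-\kappa_2\mathbf 1)\circ\alpha .$$

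If $\alpha_j=\beta_j=0$ for some $j$, then (iii) would put the $j$th coordinate vector in $S$, contrary to (i). Hence there is $d\in\mathbb R^{12}$ with

$$\psi_\alpha=\kappa_1\mathbf 1+d\circ\alpha,\qquad \psi_\beta=\kappa_2\mathbf 1+d\circ\beta .$$

By (5) and (iii), $X-D_d$ maps $S^\perp$ into $S$, so it vanishes as a bilinear form on $S^\perp$. It is consequently a sum of matrices $f\zeta_f^\top+\zeta_ff^\top$, with $f$ running through a basis of $S=S_0\oplus\mathbb R\mathbf 1$. This proves the claim.

*Step 4. The vector $\zeta$ belongs to $S$.*

Fix $x\in\Gamma\setminus\{x_0\}$. Choose $w\in S_x\cap S_0$ with unit gradient, such that $w$ is non-zero at every core landmark off the line $x_0x$. Let $(w,g)$ be admissible, so that $g(x_0)\ne0$. Then $g\notin V$, whereas $w\in V$ because

$$g(x_0)w=gw-w\,(g-g(x_0)).$$

For the matrix of Step 3, equation (4) now reads

$$\big(m^\top(w\circ\zeta)\big)\,(m'^\top g)=(m^\top g)\,\big(m'^\top(w\circ\zeta)\big).$$

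Thus $w\circ\zeta\in V+\mathbb Rg$. It follows that $w\circ\zeta$ is the vector of values of a polynomial in $S_2$ that vanishes on $\{w=g=0\}$. By (ii), this polynomial does not depend on $g$. Varying $g$ shows that it vanishes on the plane $\{w=0\}$, so it equals $wh_x$ with $h_x\in S$.

Hence $\zeta=h_x$ at all core landmarks off the line $x_0x$, and by (i) there are at least ten of these. Any two of the functions $h_x$ agree at eight or more landmarks and are therefore equal. Each core landmark $p_j$ lies off the line $x_0x$ for some $x\in\Gamma\setminus\{x_0\}$, since otherwise $\Gamma$ would lie in the line $x_0p_j$. Thus $\zeta\in S=S_0\oplus\mathbb R\mathbf 1$, and $X$ is a combination of the known solutions. ∎

### 4.1 Recovery of the Euclidean structure

Put $J_0=\{6,7,8,9\}$ and $J_l=\{1,\dots,5\}\setminus\{l\}$ for $l=1,\dots,4$. The constants $\delta_l=\det(p_i^\top,1)_{i\in J_l}$, for $l=0,\dots,4$, are non-zero by (i). Write $\delta=(\delta_1,\dots,\delta_4)$ and $r=(r_1,\dots,r_4)$, and define

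$$\nu(y,Z)=\big(c_{J_l}^\top Z\,c_{J_0}\big)_{l=1,\dots,4}.$$

Since $J_l$ and $J_0$ are disjoint and $c_I^\top Y=0$, the map $\nu(y,\cdot)$ vanishes on $N(y)$. Direct evaluation gives

$$\nu(y,zz^\top)=\delta_0\,z_1\cdots z_9\;\delta\circ r. \tag{6}$$

In particular, $zz^\top\notin N(y)$. The ratios of the first four ranges are thus known once the direction of the constant vector $\delta$ is known.

To find this direction, define a quadratic form on $\mathrm{Sym}(4)$ by

$$W(\nu,y)[L]=|\operatorname{dev}(BLB^\top)|^2,\qquad B=(\nu_1y_1,\dots,\nu_4y_4)\in\mathbb R^{3\times4}.$$

It does not depend on the attitude or on the sign of $\nu$. Let $H$ be the invertible matrix with columns $\delta_l(p_l^\top,1)^\top$, $l=1,\dots,4$, and set

$$L^\circ=H^{-1}\operatorname{diag}(1,1,1,0)H^{-\top}.$$

The kernel of $L^\circ$ is spanned by $H^\top e_4=\delta$.

**Lemma 4.3.** At every camera position, $W(\delta\circ r,y)[L^\circ]=0$. If $W(\delta\circ r,y)[L]=0$ at three distinct positions, then $L\in\mathbb RL^\circ$.

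*Proof.* Here $B=R^\top(I_3,-x)H$. Writing $HLH^\top=\begin{pmatrix}A&a\\a^\top&a_0\end{pmatrix}$, the form vanishes exactly when

$$A-ax^\top-xa^\top+a_0xx^\top\in\mathbb RI_3 .$$

This proves the first claim. For the second, subtract the conditions at two positions $x,x'$, and note that a multiple of $I_3$ of rank at most two is zero.

If $a_0\ne0$, this gives $vv^\top=v'v'^\top$ with $v=x-a/a_0$ and $v'=x'-a/a_0$. Then $v'=\pm v$, which cannot hold for all pairs among three distinct positions. Hence $a_0=0$, and the subtraction gives $a(x-x')^\top+(x-x')a^\top=0$. Therefore $a=0$ and $A\in\mathbb RI_3$. ∎

## 5 Observer design

The observer state consists of a matrix $Q_K\in\mathrm{Sym}(70)$ for each eight-element subset $K$ of the core, a quadratic form $M$ on $\mathrm{Sym}(4)$, and landmark estimates $\hat p_i\in\mathbb R^3$. Write $Q=(Q_K)_K$, and define a quadratic form on $\mathrm{Sym}(12)$ by

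$$F(Q,y)[Z]=\sum_K\theta_K(y,Z)^\top Q_K\,\theta_K(y,Z)+|ZY|^2+\sum_{j=1}^{12}Z_{jj}^2 .$$

The last two terms vanish together exactly on $N(y)^\perp$.

Let $\tilde y_i$ be the measured unit bearings, and fix a gain $k>0$. The observer is

$$\dot Q_K=-k\big(Q_K-G_K(\tilde y)\big),\qquad \hat\nu=\nu\big(\tilde y,\operatorname{mev}F(Q,\tilde y)\big), \tag{7a}$$

$$\dot M=-k\big(M-W(\hat\nu,\tilde y)\big),\qquad \hat\delta=\operatorname{mev}\big((\operatorname{mev}M)^2\big), \tag{7b}$$

$$\dot{\hat p}_i=-k\,\Pi_{\hat R\tilde y_i}(\hat p_i-\hat x). \tag{7c}$$

The pose estimate is computed from the four points

$$\hat q_l=|\hat\nu_l|\Big(\prod_{j\ne l}|\hat\delta_j|\Big)\tilde y_l,\qquad l=1,\dots,4.$$

If $\hat q_1,\hat q_2,\hat q_3$ are collinear, set $(\hat R,\hat x)=(I_3,0)$. Otherwise, let $\hat R$ be the unique rotation with $\hat R(\hat q_2-\hat q_1)\in\mathbb R_+e_1$ and $\hat R(\hat q_3-\hat q_1)\in\mathbb Re_1+\mathbb R_+e_2$, and set

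$$\hat x=-\hat R\hat q_1/\hat\sigma,\qquad\hat\sigma=\Big(\sum_{l=2}^4|\hat q_l-\hat q_1|^2\Big)^{1/2}. \tag{8}$$

The design does not use the values of $b$, $T$ or $\mu$.

**Theorem 5.1.** Suppose that Assumption 3.3 and the parallax condition (3) hold. Then there are constants $C,\lambda,\varepsilon_0>0$ with the following properties.

(a) For exact bearings, the observer has a solution $(Q^*,M^*,p_1,\dots,p_n)$ along which $|Q^*|+|M^*|\le C$ and $(\hat R,\hat x)=(R,x)$.

(b) Let $\tilde y$ be measurable, with $|\tilde y_i-y_i|\le\varepsilon\le\varepsilon_0$ for all $i$ and $t$. For every initial time $t_0\ge0$ and every initial state, the observer has a unique solution on $[t_0,\infty)$. With $\tau=t-t_0$ and $E=|Q(t_0)-Q^*(t_0)|+|M(t_0)-M^*(t_0)|$, this solution satisfies

$$|Q-Q^*|+|M-M^*|+|\hat R-R|+|\hat x-x|\le CE(1+\tau)e^{-k\tau}+C\varepsilon, \tag{9}$$

$$|\hat p_i-p_i|\le C(1+E)\big(E+|\hat p_i(t_0)-p_i|\big)e^{-\lambda\tau}+C\varepsilon. \tag{10}$$

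The constants depend only on $k,b,T,\mu$ and on a compact set $\mathcal P$ of normalised regular cores that contains the true core. They do not depend on $n$ or on the attitude trajectory.

*Proof.* The constant $C$ may change from line to line.

*The exact solution.* Extend the trajectory to negative times by reflection. Every window of length $2T$ then satisfies the lower bound in (3).

Let $\mathcal D$ be the set of pairs consisting of a core in $\mathcal P$ and a $b$-Lipschitz path on $[-2T,0]$ that satisfy the range bounds and this lower bound for the twelve core landmarks. By the Arzelà–Ascoli theorem, $\mathcal D$ is compact. No path in $\mathcal D$ lies in a line through a core landmark, since the corresponding integral would be singular.

Define

$$Q_K^*(t)=k\int_{-\infty}^te^{-k(t-s)}G_K(y(s))\,ds\ \succeq\ \bar Q_K(t):=ke^{-2kT}\int_{t-2T}^tG_K(y(s))\,ds .$$

The integrand $G_K(y(s))$ is continuous, because it is independent of the attitude. By Proposition 4.2, the forms $F(Q^*,y)\succeq F(\bar Q,y)\succeq0$ both have kernel

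$$(\mathbb Rzz^\top+N(y))\cap N(y)^\perp=\mathbb RZ^\circ,$$

where $Z^\circ\neq0$ is the orthogonal projection of $zz^\top$ onto $N(y)^\perp$. The second eigenvalue of $F(\bar Q,y)$ is a positive continuous function on $\mathcal D$. Hence the second eigenvalue of $F(Q^*,y)$ has a uniform positive lower bound.

By (6), the corresponding output of (7a) is

$$\nu^*=\kappa\,\delta\circ r,\qquad|\kappa|=|\delta_0|z_1\cdots z_9/|Z^\circ|.$$

Since $|Z^\circ|\le|z|^2$, the factor $|\kappa|$ is bounded away from zero. It is also bounded above, because $\nu^*$ is a polynomial function of unit vectors.

Next define

$$M^*(t)=k\int_{-\infty}^te^{-k(t-s)}\,W(\nu^*(s),y(s))\,ds .$$

As $W(\nu^*,y)=\kappa^4W(\delta\circ r,y)$, this form dominates a fixed positive multiple of $\int_{t-2T}^tW(\delta\circ r,y)\,ds$. Every path in $\mathcal D$ contains three distinct points. Lemma 4.3 and compactness show that $M^*$ has kernel $\mathbb RL^\circ$ and a uniformly positive second eigenvalue. Likewise, $(L^\circ/|L^\circ|)^2$ has kernel $\mathbb R\delta$ and a second eigenvalue that is uniformly positive on $\mathcal P$.

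The output of (7b) is therefore $\delta^*=\pm\delta/|\delta|$. The four reconstructed points are

$$q_l^*=\kappa'R^\top(p_l-x),$$

where $\kappa'>0$ is bounded above and away from zero. By (2) and (8), the pose estimate equals $(R,x)$. Since $\Pi_{u_i}(p_i-x)=0$, the constant $p_i$ solves (7c). This proves (a).

*The pose error.* Equations (7a) and (7b) form a cascade of linear equations with bounded measurable inputs, so their solutions exist and are unique. The maps $G_K$, $\nu$ and $W$ are polynomial, and their arguments are bounded. Thus

$$|Q-Q^*|\le Ee^{-k\tau}+C\varepsilon .$$

The form $F$ is affine in $Q$ and polynomial in the bearings, and $Q^*$ is bounded. Applying (1) gives

$$\min_\pm|\hat\nu\mp\nu^*|\le C(|Q-Q^*|+\varepsilon).$$

Since $W$ is even in $\nu$, variation of constants yields

$$|M-M^*|\le CE(1+\tau)e^{-k\tau}+C\varepsilon .$$

Two more applications of (1) give $\min_\pm|\hat\delta\mp\delta^*|\le C|M-M^*|$. The signs do not affect $\hat q$, so $|\hat q-q^*|$ is bounded by the right side of (9).

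The tuples $q^*$ lie in a compact set near which the map $\hat q\mapsto(\hat R,\hat x)$ is smooth. The pose estimate is also bounded away from this set. Indeed, $\hat\sigma\ge|\hat q_l-\hat q_1|\ge|\hat q_1|\,|\tilde y_1\times\tilde y_l|$, and therefore

$$|\hat x|\le1\big/\max_{l\le4}|\tilde y_1\times\tilde y_l| .$$

The first four true bearings are never all parallel. By compactness, the denominator has a positive lower bound when $\varepsilon_0$ is small. It follows that $|\hat R-R|+|\hat x-x|\le C|\hat q-q^*|$ for every observer state, which proves (9).

*The map error.* Equation (7c) is now linear with bounded measurable coefficients, so it too has a unique solution. Put $\hat\Pi=\Pi_{\hat R\tilde y_i}$ and $\eta=|\hat R-R|+|\hat x-x|+\varepsilon$. By (9),

$$\eta\le C_1(Ee^{-k\tau/2}+\varepsilon)$$

for a constant $C_1$. The error $\tilde p=\hat p_i-p_i$ obeys

$$\dot{\tilde p}=-k\hat\Pi\tilde p-k\hat\Pi(p_i-\hat x),$$

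where $|\hat\Pi(p_i-\hat x)|\le C\eta$ and $\|\hat\Pi-\Pi_{u_i}\|\le2\eta$.

Let $\eta_0=\mu/(4T)$, reduce $\varepsilon_0$ so that $C_1\varepsilon_0\le\eta_0/2$, and set

$$\tau_*=(2/k)\log(1+2C_1E/\eta_0).$$

For $\tau\ge\tau_*$ we have $\eta\le\eta_0$, and hence $\int_t^{t+T}\hat\Pi\,ds\succeq(\mu/2)I_3$.

Consider a solution of $\dot v=-k\hat\Pi v$. Its norm never increases. On a window starting after $t_0+\tau_*$, put $\mathcal J=\int_t^{t+T}|\hat\Pi v|^2ds$. Then $|v(s)-v(t)|\le k\sqrt{T\mathcal J}$ on this window, and the triangle inequality in $L^2$ gives

$$\sqrt{\mu/2}\,|v(t)|\le(1+kT)\sqrt{\mathcal J}.$$

Consequently,

$$|v(t+T)|^2=|v(t)|^2-2k\mathcal J\le\rho^2|v(t)|^2,\qquad\rho=\Big(1-\frac{k\mu}{(1+kT)^2}\Big)^{1/2}<1 .$$

Choose $0<\lambda\le k/4$ with $e^{-\lambda T}\ge\rho$. For $t\ge s$, the transition matrix of this equation satisfies

$$\|\Phi(t,s)\|\le\begin{cases}Ce^{-\lambda(t-s)},&s\ge t_0+\tau_*,\\ Ce^{\lambda\tau_*}e^{-\lambda\tau},&t_0\le s\le t_0+\tau_*.\end{cases}$$

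Moreover, $e^{\lambda\tau_*}\le C(1+E)$. Since $\tau_*\le CE$, we also have $\int_{t_0}^{t_0+\tau_*}\eta\,ds\le CE$.

Apply variation of constants. The initial error and the forcing before $t_0+\tau_*$ contribute at most $C(1+E)(|\tilde p(t_0)|+E)e^{-\lambda\tau}$. The later forcing contributes at most $CEe^{-\lambda\tau}+C\varepsilon$. This proves (10). ∎

### 5.1 Necessity of parallax

An *estimator* is any rule that maps the data on $[t_0,t]$ to an estimate of the normalised landmarks. Call it *uniformly robust* at a given trajectory if there are $C,\lambda,\varepsilon_0,h>0$ for which its error is at most

$$Ce^{-\lambda(t-t_0)}+C\varepsilon .$$

This bound is required for all $t\ge t_0\ge0$, all bearing errors bounded by $\varepsilon\le\varepsilon_0$, and all landmark configurations within distance $h$ of the given one, observed along the same pose trajectory.

**Proposition 5.2.** Under Assumption 3.3, a uniformly robust estimator exists if and only if (3) holds for some $T,\mu>0$. Condition (3) remains necessary when the estimator is also given the exact pose trajectory.

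*Proof.* Assumption 3.3 and (3) persist, with uniform constants, under a small displacement of the landmarks followed by normalisation. Sufficiency therefore follows from Theorem 5.1, with the observer started at zero.

Suppose that (3) fails for all $T$ and $\mu$. Then for some $i$ there are times $t_j$ and unit vectors $v_j$ with

$$\int_{t_j}^{t_j+j}|u_i\times v_j|^2ds\le1/j,\qquad j=1,2,\dots$$

Pass to a subsequence along which $v_j\to v$. Since $u_i$ is Lipschitz, the supremum of $|u_i\times v|$ over $[t_j,t_j+j]$ tends to zero.

Replace $p_i$ by $p_i+h'v$, where $0<h'<\min(h,b^{-1})$. On these windows, the bearings of the two scenes differ by a uniform amount that tends to zero. The exact data of the original scene are thus admissible noisy data for the displaced scene. The estimates formed from them at times $t_j+j$ converge to both normalised maps.

The two scenes must then be related by a similarity that fixes every landmark other than $p_i$. It fixes four non-coplanar points and is therefore the identity, which is a contradiction. ∎

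**Remark 5.3.** Scale cannot be recovered from bearings. If the inverse depth $z_1^{\rm m}$ of the first landmark is measured in physical units, the missing scale factor is $1/(z_1^{\rm m}|x|)$. For exact measurements, (9) shows that $1/(z_1^{\rm m}|\hat x|)$ is eventually defined and converges to it exponentially. The configuration is then recovered up to a constant element of $\mathbf{SE}(3)$.

**Remark 5.4.** The theorem of van Goor et al. (2020) needs no parallax, because every inverse depth is measured there. In that setting, (7a) and (7b) can be omitted. Take $\hat q_l=y_l/z_l$ and $\hat\sigma=1$, and replace (7c) by $\dot{\hat p}_i=-k(\hat p_i-\hat x-\hat Ry_i/z_i)$. If the first three landmarks are not collinear and the measurements are exact, the pose is exact in a fixed frame and every map error decays as $e^{-k\tau}$.

## 6 Examples and computational cost

Every periodic Lipschitz path that avoids the landmarks, and is not contained in a line through one of them, satisfies (3). To see this, take $T$ to be the period. The integral in (3) is then constant, and it is singular only if $u_i$ stays parallel to a fixed vector. For a regular core, Theorem 5.1 therefore covers circular paths such as the one simulated by van Goor et al. (2020). It also covers motion back and forth along a straight line that contains no landmark.

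Only (7c) depends on $n$, and it has three states per landmark. The core requires $\binom{12}{8}=495$ matrices $Q_K$, together with symmetric eigenvalue problems of sizes 78, 10 and 4.

The matrices $Q_K$ can be compressed. The form $\varphi_K(w,g)^\top\theta_K$ is a multilinear $\mathbf{SL}(2)$-invariant of the eight pairs $(w_j,g_j)$, and these invariants form a space of dimension 14. Hence $\theta_K$ lies in a fixed 14-dimensional subspace, and only the restriction of $Q_K$ to this subspace is needed. The observer then has $3n+52\,030$ scalar states.

The constants $C$ and $\varepsilon_0$ come from a compactness argument and have not been evaluated. No numerical experiments are reported, and twelve is not claimed to be the smallest possible core.

## 7 Conclusion

This paper gives a VSLAM observer that uses bearings as its only measurements. For continuously visible landmarks with a regular core, under uniform bounds on speed and range, persistent parallax yields global exponential convergence up to a constant similarity and bounded errors under small noise. In this setting, velocity measurements do not enlarge the class of motions for which uniformly robust mapping is possible. Reducing the fixed cost and allowing the core to change with the field of view remain to be addressed.
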